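\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ab}{\mathbf{a}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\LCB}{\mathrm{LCB}}

\title{Reducing to One Dimension: A Short Proof of the Harmonic-Mean Rate for Linear Heteroscedastic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

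\begin{document}
\maketitle

\begin{abstract}
Guarantees for linear bandits with heteroscedastic noise are usually stated through the total variance $\Lambda=\sum_{t=1}^T\sigma_t^2$. For a fixed action set, \citet{zhao2026} recently showed that their algorithm \texttt{VAEE} has simple regret $\tilde O\big(d\,[\sum_{t=1}^T\sigma_t^{-2}-\sum_{i=1}^{\tilde O(d)}[\sigma^{(i)}]^{-2}]^{-1/2}\big)$, where $\sigma^{(i)}$ is the $i$-th smallest noise level. The longest part of their proof is an induction over truncated martingales that validates the confidence ellipsoids.

In this paper, we give a short, self-contained proof of their main theorem, with the same algorithm, parameters and assumptions. One application of the convexity of $\cosh\sqrt{s}$ reduces each update of the $d$-dimensional estimation error to a scalar update, after which the ordinary Chernoff argument applies. The variance term in that argument is a sum of leverage scores, and the same sum bounds the uncertainty left in the last round. The proof uses no truncation, Gaussian integral, covering or stopping time, and the only tail inequality it invokes is Markov's.
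\end{abstract}

\section{Introduction}

In a heteroscedastic linear bandit, some rounds are far more informative than others. Variance-weighted regression exploits this and yields simple regret of order $d\sqrt{\Lambda}/T$, up to logarithmic factors and additive terms \citep{zhou2021,zhou2022}. \citet{zhao2026} proved that more is possible when the action set is fixed. Their algorithm, Variance-Aware Exploration with Elimination (\texttt{VAEE}), always pulls the most uncertain surviving action. Its simple regret is governed by the total precision $\sum_t\sigma_t^{-2}$, once the $\tilde O(d)$ most precise rounds are discarded.

The main work in their analysis is to show that the true parameter stays in the confidence ellipsoid. They expand the squared estimation error, which produces one term linear in the noise and one quadratic in it. The variance of the linear term depends on the error being bounded, so the argument needs a truncation and an induction. The usual alternative is to import a self-normalized inequality, which moves this work into another theorem. This leads us to ask:
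\begin{center}
\emph{Does the harmonic-mean rate follow directly from the scalar definition of sub-Gaussian noise?}
\end{center}

We show that it does. Our contributions are the following.
\begin{itemize}
\item \textbf{Confidence sets from a scalar computation.} The squared norm of a noisy vector update is a convex combination of the squares of two scalar updates. Consequently, the hyperbolic cosine of the estimation error satisfies the same recursion as in one dimension. The linear and quadratic noise terms are never separated, and the ridge bias is just the initial value.
\item \textbf{One sum for the whole analysis.} A single bound on the sum of leverage scores gives both the confidence radius and, in one line, the harmonic-mean rate.
\item \textbf{The theorem at full strength.} We recover Theorem 4.1 of \citet{zhao2026}, including its exact order-statistic expression, for all noise levels. The guarantee also holds for confidence radii smaller than theirs.
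\end{itemize}
Table~\ref{tab:compare} compares the available arguments. The entire proof is in Appendix~\ref{app:proof}.

\noindent\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm and $\|\ab\|_V=(\ab^\top V\ab)^{1/2}$. The noise levels in increasing order are $\sigma^{(1)}\le\dots\le\sigma^{(T)}$, and $\sigma^{(0)}=0$. The symbol $\tilde O$ suppresses logarithms of $d$, $T$, $1/\delta$ and $1/\sigma_{\min}$.

\begin{table}[t]
\centering
\caption{Ways to validate the confidence sets of \texttt{VAEE}. The two middle rows are general tools that could be substituted into the original proof.}
\label{tab:compare}
\small
\begin{tabular}{@{}p{3.9cm}p{5.2cm}p{5.4cm}@{}}
\toprule
\textbf{Argument} & \textbf{Handling of $d$ dimensions} & \textbf{Further steps}\\
\midrule
\citet{zhao2026} & Expansion of the squared error by the matrix inversion lemma & Truncation, Hoeffding's inequality, tail bound for $\eta_t^2$, induction\\[2pt]
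\citet{abbasi2011} & Gaussian mixture of supermartingales over $\RR^d$ & Stopping argument, adjustment for large noise (Section~\ref{sec:case})\\[2pt]
\citet{martinez2025} & Inequality of \citet{pinelis1994} for smooth normed spaces & Exponential moment bounds for $|\eta_t|$\\[2pt]
\textbf{This paper} & Convexity at two points & Markov's inequality, union bound\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Bandits with Heteroscedastic Noise.}
The noise model goes back to \citet{kirschner2018}. Later, \citet{zhou2021} and \citet{zhou2022} obtained regret bounds in terms of $\Lambda$. For Gaussian process bandits, \citet{vakili2021} analyzed maximum-uncertainty sampling through the monotonicity of the largest posterior variance, and \citet{iwazaki2025} treated time-varying noise. The algorithm and theorem studied here are due to \citet{zhao2026}, and we know of no other proof of that theorem. We keep two standard observations from their analysis: the optimal action survives elimination, and the largest uncertainty never increases.

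\paragraph{Self-Normalized Concentration.}
The inductive method used by \citet{zhao2026} descends from \citet{dani2008} and \citet{zhou2021}. The method of mixtures \citep{delapena2004,abbasi2011} is the best-known alternative. The work closest to ours is \citet{martinez2025}, who built a supermartingale from the hyperbolic cosine of the self-normalized error, compensated by leverage scores. Our Lemma~\ref{lem:conf} follows their construction. Their one-step estimate is quoted from \citet{pinelis1994} and involves $\EE[e^{\gamma|\eta|}-\gamma|\eta|-1]$. We replace it by Lemma~\ref{lem:collinear}, which uses the sub-Gaussian assumption exactly as stated. The log-determinant bound on leverage scores is classical \citep{lai1982,cesa2006}.

\paragraph{Dimension Reduction for Martingales.}
\citet{kallenberg1991} showed that questions about the norm of a vector martingale reduce to the plane, and \citet{pinelis1994} used the hyperbolic cosine to obtain dimension-free tails. The principle that collinear increments are the worst case is also known. \citet[Lemma 6]{juskevicius2026} prove it for bounded increments. For symmetric increments, it is derived from the convexity of $\cosh\sqrt{s}$ in \citet[Lemma C.1]{robust2026}. Lemma~\ref{lem:collinear} is the form of this principle for scalar noise that need not be bounded or symmetric.

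\section{Preliminaries}

Let $\cA$ be a fixed, possibly infinite subset of the unit ball of $\RR^d$, and let $\|\btheta^*\|\le1$. We take $\cA$ compact only so that the maximizers below exist. In round $t$, the agent pulls $\ab_t\in\cA$ and then sees the reward $r_t=\langle\btheta^*,\ab_t\rangle+\eta_t$ and the noise level $\sigma_t$. Let $\cF_{t-1}$ contain everything determined before $\eta_t$ is drawn, including $\ab_t$ and $\sigma_t$. Thus $\sigma_t$ may depend on the past and on the chosen action.

\begin{assumption}\label{ass:noise}
For every $t$ and every $c\in\RR$, we have $\EE[e^{c\eta_t}\mid\cF_{t-1}]\le e^{c^2\sigma_t^2/2}$. Moreover, $\sigma_t\ge\sigma_{\min}$ for a known constant $\sigma_{\min}>0$.
\end{assumption}

Fix an optimal action $\ab^*$. The agent recommends its last action, so its simple regret is
\[
\SR(T)=\langle\btheta^*,\ab^*-\ab_T\rangle .
\]

\begin{remark}
This realized gap is the quantity that \citet{zhao2026} bound with high probability. It never exceeds $2$, so a deterministic bound that holds with probability $1-\delta$ also holds in expectation after adding $2\delta$.
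\end{remark}

\section{Linear Heteroscedastic Bandits with a Fixed Action Set}

Algorithm~\ref{alg:vaee} is \texttt{VAEE} with regularization $\lambda=1$, the value in the original theorem. Its scores $\LCB_t(\ab)$ and $\UCB_t(\ab)$ are the extreme values of $\langle\btheta,\ab\rangle$ over the ellipsoid $\|\btheta-\hat\btheta_t\|_{V_t}\le\beta_t$.\footnote{This is the ellipsoid analyzed in Appendix B of \citet{zhao2026}. Their pseudocode prints $\|\cdot\|^2_{V_t^{-1}}$ in place of $\|\cdot\|_{V_t}$, which we read as a misprint.}

\begin{algorithm}[ht]
\caption{\texttt{VAEE} \citep{zhao2026}}\label{alg:vaee}
\begin{algorithmic}[1]
\STATE $V_0\gets I$, $\hat\btheta_0\gets0$, $\cA_1\gets\cA$.
\FOR{$t=1,\dots,T$}
\STATE Pull $\ab_t\in\arg\max_{\ab\in\cA_t}\|\ab\|_{V_{t-1}^{-1}}$ and observe $r_t$, $\sigma_t$.
\STATE $V_t\gets V_{t-1}+\sigma_t^{-2}\ab_t\ab_t^\top$ and $\hat\btheta_t\gets V_t^{-1}\sum_{s\le t}\sigma_s^{-2}r_s\ab_s$.
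\STATE $\LCB_t(\ab)\gets\langle\hat\btheta_t,\ab\rangle-\beta_t\|\ab\|_{V_t^{-1}}$ and $\UCB_t(\ab)\gets\langle\hat\btheta_t,\ab\rangle+\beta_t\|\ab\|_{V_t^{-1}}$.
\STATE $\cA_{t+1}\gets\{\ab\in\cA_t:\UCB_t(\ab)\ge\max_{\eb\in\cA_t}\LCB_t(\eb)\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Define
\[
\iota(t)=2d\log\Big(1+\frac1d\sum_{s\le t}\sigma_s^{-2}\Big),\qquad
L_t=d\log\Big(1+\frac{t}{d\sigma_{\min}^2}\Big).
\]
Note that $L_t$ is deterministic and $\iota(t)/2\le L_t$. The radii chosen by \citet{zhao2026} are
\begin{equation}\label{eq:beta}
\beta_t=2+16\sqrt{L_t\log(4t^2/\delta)}=\tilde O(\sqrt d).
\end{equation}

\subsection{Case Study on Substituting the Mixture Bound}\label{sec:case}

One might try to shorten the original proof by quoting Theorem 2 of \citet{abbasi2011}, which certifies the radius $1+\sqrt{\log\det V_t+2\log(1/\delta)}$. This is at most $\beta_t$ when $L_t\ge1$, and its additive form is then often better than the product form in \eqref{eq:beta}. For large noise, however, it can exceed $\beta_t$. With $\sigma_{\min}=100$ and $\delta=0.01$, we have $\beta_1<2.4$, while the certified radius is above $4$. To cover the theorem as stated, this route needs an additional step, such as retuning the mixing distribution. The argument given here produces the product form directly, for every $\sigma_{\min}$.

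\subsection{Theoretical Results}

\begin{theorem}[Simple Regret of \texttt{VAEE}; Theorem 4.1 of \citealp{zhao2026}]\label{thm:main}
Let Assumption~\ref{ass:noise} hold and let $\delta\in(0,1)$. Run Algorithm~\ref{alg:vaee} with the radii \eqref{eq:beta}, or with any nondecreasing radii $\beta_t\ge1+\sqrt{2L_t\log(4t^2/\delta)}$. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\SR(T)\le4\beta_T\min_{1\le k\le T}\Bigg\{x_k=\sqrt{\frac{\iota(T)-k+1}{\sum_{i=k}^T[\sigma^{(i)}]^{-2}}}\ \Bigg|\ x_k\in[\sigma^{(k-1)},\sigma^{(k)}]\Bigg\}.
\end{equation}
\end{theorem}

We call $k$ \emph{admissible} if $x_k$ is real and lies in the indicated interval. An empty minimum is $+\infty$. The original statement also lists $k=T+1$, which has denominator zero and contributes no finite value.

\begin{remark}
The harmonic-mean form follows whenever $m=\lfloor\iota(T)\rfloor<T$. On $[0,\sigma^{(T)}]$, the function $x\mapsto\sum_t\min\{1,x^2/\sigma_t^2\}$ rises continuously from $0$ to $T$. The point where it equals $\iota(T)$ is $x_k$ for an admissible $k$, and necessarily $k\le m+1$. Hence
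\[
\SR(T)\le4\beta_T\sqrt{\iota(T)}\,\Bigg[\sum_{t=1}^T\frac1{\sigma_t^2}-\sum_{i=1}^m\frac1{[\sigma^{(i)}]^2}\Bigg]^{-1/2}.
\]
With the radii \eqref{eq:beta}, both $\beta_T\sqrt{\iota(T)}$ and $m$ are $\tilde O(d)$.
\end{remark}

\subsection{Comparison with the Original Analysis}

Both analyses track the error $D_t=\|\hat\btheta_t-\btheta^*\|_{V_t}$ and the width $w_t=\|\ab_t\|_{V_{t-1}^{-1}}$. In the original one, the increment of $D_t^2$ contains a noise term whose size is proportional to the current error. This is the source of the truncation and the induction. For $\cosh(\gamma D_t)$, the one-step factor does not depend on the error:
\[
\EE[\cosh(\gamma D_t)\mid\cF_{t-1}]\le e^{\gamma^2h_t/2}\cosh(\gamma D_{t-1}),
\qquad h_t=\frac{w_t^2}{\sigma_t^2+w_t^2}.
\]
The inequality $\sum_{s\le t}h_s\le\iota(t)/2$ therefore controls the error. Since $w_t\ge w_T$, it also gives $\sum_t w_T^2/(\sigma_t^2+w_T^2)\le\iota(T)/2$, which is the harmonic-mean bound in implicit form.

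\section{Conclusion and Future Work}

We have derived the main theorem of \citet{zhao2026} from one convexity inequality and one telescoping determinant. Their finite-action bound, lower bound and heavy-tailed extension are separate results that we have not revisited. The last of these rests on a concentration theorem for pseudo-Huber regression, and it would be interesting to find an equally short argument there.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We use the error, the width, and the leverage scores with their running sum:
\[
D_t=\|\hat\btheta_t-\btheta^*\|_{V_t},\qquad
w_t=\|\ab_t\|_{V_{t-1}^{-1}},\qquad
h_t=\sigma_t^{-2}\|\ab_t\|_{V_t^{-1}}^2,\qquad
H_t=\sum_{s\le t}h_s .
\]

\begin{lemma}[Reduction to One Dimension]\label{lem:collinear}
Let $\xi$ be a real random variable with $\EE e^{c\xi}\le e^{c^2/2}$ for all $c\in\RR$. Then, for all $\zb,\vb\in\RR^d$,
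\[
\EE\cosh\|\zb+\xi\vb\|\le e^{\|\vb\|^2/2}\cosh\|\zb\| .
\]
\end{lemma}

\begin{proof}
Let $p=\|\zb\|$ and $q=\|\vb\|$. By Cauchy--Schwarz, $\langle\zb,\vb\rangle=(2\alpha-1)pq$ for a constant $\alpha\in[0,1]$, so
\[
\|\zb+\xi\vb\|^2=\alpha(p+q\xi)^2+(1-\alpha)(p-q\xi)^2 .
\]
The function $\cosh\sqrt s=\sum_{n\ge0}s^n/(2n)!$ is convex on $[0,\infty)$. Hence
\[
\cosh\|\zb+\xi\vb\|\le\alpha\cosh(p+q\xi)+(1-\alpha)\cosh(p-q\xi).
\]
Finally, $\EE\cosh(p\pm q\xi)=\frac12\big(e^p\,\EE e^{\pm q\xi}+e^{-p}\,\EE e^{\mp q\xi}\big)\le e^{q^2/2}\cosh p$.
\end{proof}

\begin{lemma}[Sum of Leverage Scores]\label{lem:leverage}
For all $t\ge1$, we have $h_t=w_t^2/(\sigma_t^2+w_t^2)$ and $H_t\le\iota(t)/2$.
\end{lemma}

\begin{proof}
The identity $\det(V\pm\vb\vb^\top)=(1\pm\|\vb\|_{V^{-1}}^2)\det V$, used at $V_t$ and at $V_{t-1}$, gives
\[
1-h_t=\frac{\det V_{t-1}}{\det V_t}=\frac1{1+w_t^2/\sigma_t^2}.
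\]
This is the first claim. Summing $h_s\le-\log(1-h_s)$ and applying AM--GM to the eigenvalues of $V_t$, we get $H_t\le\log\det V_t\le d\log(\operatorname{tr}V_t/d)\le\iota(t)/2$.
\end{proof}

\begin{lemma}[Confidence Radius]\label{lem:conf}
With probability at least $1-\delta$, we have $D_t\le1+\sqrt{2L_t\log(4t^2/\delta)}$ for all $t\ge1$.
\end{lemma}

\begin{proof}
Let $\xi_t=\eta_t/\sigma_t$ and $\yb_t=V_t(\hat\btheta_t-\btheta^*)$. By the definition of $\hat\btheta_t$,
\[
\yb_0=-\btheta^*,\qquad \yb_t=\yb_{t-1}+\xi_t\ab_t/\sigma_t,\qquad D_t=\|V_t^{-1/2}\yb_t\| .
\]
Fix $\gamma>0$. The vectors $\zb=\gamma V_t^{-1/2}\yb_{t-1}$ and $\vb=\gamma V_t^{-1/2}\ab_t/\sigma_t$ are $\cF_{t-1}$-measurable. They satisfy $\|\vb\|^2=\gamma^2h_t$ and, since $V_t\succeq V_{t-1}$, also $\|\zb\|\le\gamma D_{t-1}$. Lemma~\ref{lem:collinear}, applied conditionally, yields
\[
\EE[\cosh(\gamma D_t)\mid\cF_{t-1}]\le e^{\gamma^2h_t/2}\cosh(\gamma D_{t-1}).
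\]
As $H_t$ is $\cF_{t-1}$-measurable, the expectation of $e^{-\gamma^2H_t/2}\cosh(\gamma D_t)$ is nonincreasing in $t$. It starts at $\cosh(\gamma\|\btheta^*\|)\le e^\gamma$. Using $e^x\le2\cosh x$ and $H_t\le L_t$ from Lemma~\ref{lem:leverage}, we obtain
\[
\EE e^{\gamma(D_t-1)}\le2e^{\gamma^2L_t/2}.
\]
For $u>0$, Markov's inequality with $\gamma=u/L_t$ gives $\PP(D_t>1+u)\le2e^{-u^2/(2L_t)}$. At $u=\sqrt{2L_t\log(4t^2/\delta)}$, the right side equals $\delta/(2t^2)$, and $\sum_{t\ge1}\delta/(2t^2)<\delta$.
\end{proof}

\begin{theorem}[Restatement of Theorem~\ref{thm:main}]
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $1-\delta$, every admissible $k$ satisfies $\SR(T)\le4\beta_Tx_k$.
\end{theorem}

\begin{proof}
\textbf{Step 1 ($\SR(T)\le4\beta_Tw_T$).} For $T=1$, we have $\SR(1)\le\|\ab^*\|+\|\ab_1\|\le2w_1$. Let $T\ge2$ and work on the event of Lemma~\ref{lem:conf}. By Cauchy--Schwarz, $\LCB_t(\ab)\le\langle\btheta^*,\ab\rangle\le\UCB_t(\ab)$ for all $\ab$ and $t$, so $\ab^*$ is never eliminated. Since $\ab_T$ survived round $T-1$, we have $\LCB_{T-1}(\ab^*)\le\UCB_{T-1}(\ab_T)$. Both actions belong to $\cA_T$, so by the choice of $\ab_T$ their intervals at time $T-1$ have length at most $2\beta_Tw_T$. Therefore
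\[
\SR(T)\le\UCB_{T-1}(\ab^*)-\LCB_{T-1}(\ab_T)\le4\beta_Tw_T .
\]

\textbf{Step 2 ($w_T\le x_k$).} For $t\le T$, we have $V_{T-1}\succeq V_{t-1}$ and $\ab_T\in\cA_t$, so $w_T\le\|\ab_T\|_{V_{t-1}^{-1}}\le w_t$. Hence
\[
\sum_{t=1}^T\frac{w_T^2}{\sigma_t^2+w_T^2}
\le H_T\le\frac{\iota(T)}2
=\frac12\Bigg(k-1+\sum_{i=k}^T\frac{x_k^2}{[\sigma^{(i)}]^2}\Bigg)
\le\sum_{t=1}^T\frac{x_k^2}{\sigma_t^2+x_k^2}.
\]
The first two inequalities use Lemma~\ref{lem:leverage}, and the equality is the definition of $x_k$. The last inequality holds term by term, because $\sigma^{(i)}\le x_k$ for $i<k$ and $x_k\le\sigma^{(i)}$ for $i\ge k$. Since $x\mapsto\sum_tx^2/(\sigma_t^2+x^2)$ is strictly increasing on $[0,\infty)$, we conclude that $w_T\le x_k$.
\end{proof}

\end{document}
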